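# Causal Discovery under Arbitrary Delays from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

When the delay between a cause and its effect changes over time, every observation brings a new unknown. Existing guarantees therefore need either the full distribution of the process or a correct stochastic model of the delays. We show that for linear mechanisms neither is needed. One trajectory, of length polynomial in the maximum delay and a condition number and logarithmic in the number of variables, determines an acyclic summary graph exactly, and we find this graph in polynomial time. The delays may be adversarial, distributed, and crossing, the noise may be Gaussian or not, and faithfulness is not assumed. Causal strengths may vary too, provided their total variation is sublinear. We also prove limits: linear variation makes recovery impossible, feedback requires exponentially many observations, and autocovariances do not determine the graph.

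## 1 Introduction

Causal discovery on time series usually rests on repetition: if a cause always acts after the same lag, a long trajectory contains many copies of one experiment. Rivers, supply chains, and communication networks break this premise. Their links persist, but transit times change, often on many links at once.

Cornanguer, Kaltenpoth, and Vreeken [4] introduced a causal model for this situation, in which every observation sends one effect along each outgoing edge and a delay function sets its arrival time. They prove that the graph is identifiable from the joint distribution under faithfulness. For unrestricted delays, however, estimating this distribution takes repeated runs with the same delays. For a single run, their method STRETCH models the delays as independent hidden Markov chains. Its consistency assumes that this model is correct, regular, and optimized globally, while its joint state space is exponential in the in-degree. They leave open how to combine varying delay with varying strength.

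In this paper, we ask whether the graph can be learned from one run with no model of the delays at all. The difficulty is that shared delay fluctuations act as hidden confounders. They create dependence between unrelated variables and can make a cause appear to lag its effect.

Our starting point is a conservation law in the model of [4]: each effect arrives exactly once, so the total response to an impulse does not depend on the delays. Long-run moments therefore follow an ordinary structural equation model. To orient its edges, we measure which variable leads. We characterize when this measurement can be trusted, and verify that condition from fourth moments by convex optimization. No delay is ever estimated.

Our contributions are (1) exact graph recovery from a single trajectory under arbitrary delays, with polynomial time and sample size, (2) an extension to jointly varying delay and strength, and (3) lower bounds that delimit both results.

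## 2 Preliminaries

We first fix notation for graphs and time averages, and then recall the relaxation used by our algorithm.

### 2.1 Graphs and Time Averages

We observe $X_1,\dots,X_T\in\mathbb R^N$. The *summary graph* has an edge $i\to j$, for $i\ne j$, if $X^i$ directly affects $X^j$ at some lag. The parents $\mathrm{Pa}(j)$ and the descendants of $j$ exclude $j$ itself. A set $V$ of variables is *ancestral* if it contains the parents of its members. A *sink* of $V$ is a member with no child in $V$. Vectors indexed by $V$ are extended by zeros.

For a sequence $y_t$, we write $\langle y_t\rangle=T^{-1}\sum_{t=1}^Ty_t$ and $\operatorname{var}(y)=\langle y_t^2\rangle-\langle y_t\rangle^2$. The norm $\|\cdot\|$ is Euclidean or spectral, and $|A|$ is the entrywise absolute value.

### 2.2 Pseudo-Expectations

We search over vectors using the sum-of-squares relaxation [2].

**Definition 2.1** (Pseudo-Expectation)**.** Given $\rho\ge1$, let $\mathcal P_V$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most four in $v\in\mathbb R^V$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le2$, and
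$$\sum_{i_1,\dots,i_r}|\tilde{\mathbb E}\,v_{i_1}\cdots v_{i_r}|\le\rho^r\qquad(r=1,\dots,4).$$

This set is convex and contains evaluation at any $v$ with $\|v\|_1\le\rho$. We write $\bar v=\tilde{\mathbb E}v$.

## 3 Theory

We now state the causal model, what one trajectory reveals about it, and what it cannot reveal.

### 3.1 Causal Model

For each edge $i\to j$ and emission time $s\in\mathbb Z$, let $p_{ji}(\cdot\mid s)$ be an arbitrary probability distribution on $\{s,\dots,s+\tau\}$. It describes how the effect of $X^i_s$ is divided among arrival times. We consider the causal solution of
$$X^j_t=a_jX^j_{t-1}+\sum_{i\in\mathrm{Pa}(j)}\sum_sA_{ji}\,p_{ji}(t\mid s)\,X^i_s+\sigma_j\xi^j_t,\qquad t\in\mathbb Z.\tag{1}$$
Order-preserving point masses give the model of [4] with mechanisms $x\mapsto A_{ji}x$. The delays are deterministic. Random delays independent of the noise are covered by conditioning.

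Set $A_{jj}=a_j$ and $p_{jj}(s+1\mid s)=1$, and let $A_{ji}=0$ for all other non-edges. The mean delay and the *latency* of an edge are
$$g_{ji}(s)=\sum_t(t-s)\,p_{ji}(t\mid s),\qquad \lambda_{ji}=\langle g_{ji}(t)\rangle+\frac{a_j}{1-a_j}.$$
For $\tau\ge1$ and $\kappa\ge2$, we call the model *$(\tau,\kappa)$-regular* if the following hold.

- **(A1) Stability.** The series $\sum_{r\ge0}|A|^r$ converges and has norm at most $\kappa$.
- **(A2) Noise.** The $\xi^j_t$ are independent, and identically distributed in $t$. They have mean zero, variance one, and $\mathbb E|\xi^j_t|^5\le\kappa$. Moreover, $1/\kappa\le\sigma_j\le\kappa$.
- **(A3) Edges.** Every edge has $|A_{ji}|\ge1/\kappa$ and $\lambda_{ji}\ge1/\kappa$.
- **(A4) Acyclicity.** The summary graph is acyclic.

The latency condition holds whenever the average delay is at least one or $a_j\ge1/\kappa$, so instantaneous effects are allowed. Some such condition is needed, as zero delays and $a_j=0$ give a static Gaussian model as a special case. If the row and column sums of $|A|$ are at most $1-1/\kappa$, then (A1) holds whatever the size and depth of the graph. Effects along different paths may cancel exactly.

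### 3.2 Recovery from a Single Trajectory

**Theorem 3.1** (Graph recovery)**.** *There are an absolute constant $C$ and an algorithm with the following property. Let $0<\delta<1/2$. Given $\tau$, $\kappa$, and one trajectory of a $(\tau,\kappa)$-regular model with*
$$T\ge(\kappa\tau)^C\log(N/\delta),$$
*the algorithm returns, with probability at least $1-\delta$, the exact summary graph and every cumulative direct effect $A_{ji}/(1-a_j)$ to within $1/\kappa$. It runs in time polynomial in $N,T,\tau,\kappa$.*

We give the algorithm in Section 4 and the proof in Appendix A.4. Enlarging $\kappa$ preserves regularity, so any accuracy is available at polynomial cost. Since the required trajectory is short, we can also apply the algorithm to windows in which the strengths barely change.

**Corollary 3.2** (Varying delay and varying strength)**.** *Let the edge strengths $A_{ji}(s)$ in (1) depend on the emission time. Assume (A2), (A4), and (A1) for $\sup_s|A(s)|$. Assume that on every edge $|A_{ji}(s)|$ and $g_{ji}(s)+a_j/(1-a_j)$ are at least $1/\kappa$ for all $s$. Put*
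$$B=\sum_{s=1}^{T-1}\max_{i,j}|A_{ji}(s+1)-A_{ji}(s)|.$$
*For an absolute constant $C'$, the summary graph is recoverable in polynomial time with probability at least $1-\delta$ whenever $T\ge(1+B)(\kappa\tau)^{C'}\log(N/\delta)$.*

Thus any combination of drifts and jumps with $B=o(T)$ is compatible with arbitrary delays.

### 3.3 Limits

We say that an estimator *recovers* a class if it returns the true graph with probability at least $2/3$ for every model in it. We do not restrict its running time.

**Theorem 3.3** (Limits of recovery)**.** *There is an absolute $c>0$ such that the following hold for all $\tau$ and $\kappa$ above an absolute constant.*

*(a) For $N\ge3$, recovering the regular models requires $T\ge c\,\tau\log N$.*

*(b) For $N=3$, the models of Corollary 3.2 with $B\le2T$ cannot be recovered for any $T$.*

*(c) For $N=3$, recovering the models that satisfy (A1)–(A3) but may contain feedback requires $T\ge e^{c\kappa^2}$.*

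*(d) There are two regular models with $N=4$ and different graphs whose limits $\lim_{T\to\infty}\langle\operatorname{Cov}(X_t,X_{t-h})\rangle$ agree at every lag $h$.*

Part (d) rules out methods that rely only on limiting autocovariances. Minimum description length (MDL) scores face a different obstacle. Call a score a *local code* if it is a sum over $j$ of terms $-\log q(X^j\mid X^{\mathrm{Pa}(j)})$, where each $q$ integrates to at most one in $X^j$. We also require each term to be, almost surely, at most $o(T)$ longer than the code of any fixed Gaussian linear regression on lagged values of the child and its parents. This is the idealized form of the score in [4].

**Proposition 3.4** (Local codes are inconsistent)**.** *For every local code there is a regular Gaussian model on three variables, with order-preserving point delays and all $a_j\ne0$, whose true graph almost surely fails to minimize the score for all large $T$.*

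Both proofs are in Appendix A.5. The proposition uses two edges that share their delay fluctuations, which the consistency theorem of [4] excludes by assumption.

## 4 Algorithm

We now describe the algorithm behind Theorem 3.1. It uses $\rho=\kappa^9$ and $H=\lceil(\kappa\tau)^{C_0}\rceil$, where $C_0$ is a large absolute constant.

### 4.1 Overview

We repeatedly find a sink, read off its parents, and remove it. The parents of a sink are its nonzero coefficients in a long-run regression, so the main task is to recognize a sink. If its noise has appreciable kurtosis, a cumulant test suffices. Otherwise we test whether it lags all of its neighbors.

### 4.2 Long-Run Statistics

Let $F=(I-A)^{-1}\operatorname{diag}(\sigma)$ and $\gamma_n=\mathbb E(\xi^n_t)^4-3$. By conservation, the long-run covariance and fourth cumulant are
$$\Omega=FF^\top,\qquad\mathcal C(v_1,v_2,v_3,v_4)=\sum_n\gamma_n\prod_{r=1}^4(F^\top v_r)_n,$$
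whatever the delays. With $\Gamma(t,t')=\operatorname{Cov}(X_t,X_{t'})$, we also define
$$M_t=\sum_{t'}\Gamma(t,t'),\qquad\Lambda=\Big\langle\sum_{t'}(t-t')\,\Gamma(t,t')\Big\rangle.$$
The *lead matrix* $\Lambda$ measures temporal precedence. Its signs can mislead, because it weights the delay at time $t$ by entries of $M_t$, which fluctuate and may be negative. We therefore evaluate it only on *steady* directions $v$, those for which the relevant entries of $M_tv$ are nearly constant in time.

### 4.3 Certifying Steadiness

A single trajectory does not reveal $M_t$, but fluctuating variances show up as excess kurtosis in pooled data. Let $\phi(h)=(1-|h|/H)_+$, $Z_t=\sum_h\phi(h)X_{t+h}$, and $Y^\pm_t=v^\top Z_t\pm H^{-1/2}X^i_t$. Define the quartic polynomial
$$\Phi_i(v)=\frac H8\sum_\pm\Big(\tfrac13\big\langle\mathbb E(Y^\pm_t)^4\big\rangle-\big\langle\mathbb E(Y^\pm_t)^2\big\rangle^2\Big).$$
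Non-Gaussian noise also contributes to $\Phi_i$. To control it, for $\tilde{\mathbb E}\in\mathcal P_V$ and $S\subseteq V$ we set
$$\mathcal N(\tilde{\mathbb E})=\sum_{i,i'\in V}\max_{l,l'\in V}\big|\tilde{\mathbb E}[v_iv_{i'}\,\mathcal C(v,v,e_l,e_{l'})]\big|,$$
$$\mathcal D_S(\tilde{\mathbb E})=\max\Big\{H^2\mathcal N(\tilde{\mathbb E}),\ \max_{i\in S}\tilde{\mathbb E}\Phi_i\Big\}.$$
We call $\mathcal D_S$ the *defect*, and write $\mathcal D_S(v)$ when $\tilde{\mathbb E}$ is evaluation at $v$. A small defect certifies that $\bar v$ is steady on $S$ (Lemma A.2).

### 4.4 Causal Edge Discovery

We estimate $\Omega,\Lambda,\mathcal C$, and the $\Phi_i$ once, from clipped empirical moments (Lemma A.3). Hats denote these estimates and quantities computed from them.

Start with $V=\{1,\dots,N\}$. For each $j\in V$, compute
$$\hat w\in\arg\min\big\{\|w\|_1:\ \|\hat\Omega_{VV}w-e_j\|_\infty\le\rho H^{-5}\big\},\qquad S=\{i\ne j:|\hat w_i|\ge\kappa^{-4}/2\},$$
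and run three tests.

- **(T1)** The $V\times V$ matrix $\hat J=\hat{\mathcal C}(\hat w,\hat w,\cdot,\cdot)$ has $|\hat J_{jj}|\ge H^{-3}/2$, and all its other entries are at most $H^{-4}$ in absolute value.
- **(T2)** $\hat{\mathcal D}_V(\hat w)\le H^{-3/4}$.
- **(T3)** For every $k\in S$, the following value, computed to accuracy $1/H$, is at least $2H^{-1/2}$:
$$\min_{\tilde{\mathbb E}\in\mathcal P_V}\max\Big\{\hat{\mathcal D}_S(\tilde{\mathbb E}),\ \max_{i\in S}\big|(\hat\Omega\bar v)_i-\mathbb 1[i=k]\big|,\ -\operatorname{sign}(\hat w_k)\,\hat w^\top\hat\Lambda\bar v\Big\}.\tag{2}$$

We *accept* $j$ if it passes (T1), or if it passes both (T2) and (T3). Intuitively, (2) searches for a steady direction showing that $j$ leads $k$. We choose any accepted $j$, output the parent set $S$ with effects $-\hat w_i/\hat w_j$, remove $j$ from $V$, and repeat.

### 4.5 Algorithmic Properties

**Accuracy.** Every round uses restrictions of the same estimates, so errors do not accumulate along the graph.

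**Complexity.** We solve at most $N^2$ linear programs and $N^3$ instances of (2). The latter are semidefinite programs of polynomial size. The set $\mathcal P_V$ is bounded and contains an inverse-polynomial ball around the moments of a small isotropic Gaussian. The ellipsoid method [7] therefore reaches accuracy $1/H$ in polynomial time. No parent sets are enumerated.

## 5 Related Work

Most methods for time series, such as PCMCI+ [16], assume a time-invariant lag structure. This includes recent work on edge-specific lags [14], while the sample bounds of [15] concern changing noise variances. Time-varying lags appear in variable-lag Granger causality [1] and in [4], which is closest to our work and supplies the one-arrival model. Random delays in measurements are known to create spurious links [18]. We know of no earlier finite-sample guarantee for graph recovery under arbitrary delays.

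For time-invariant systems, temporal aggregation is known to yield instantaneous structural equations [6, 10]. Inverse spectra and their phases have been used to learn network topology [12, 19], and $\Lambda$ is a zero-frequency relative of the phase slope index [13]. Theorem 3.3(d) shows that such second-order information no longer suffices in our setting.

Several of our tools are borrowed. Removing sinks using a precision matrix follows Ghoshal and Honorio [5], whose condition on noise variances we do not need. The program for $\hat w$ is CLIME [3], and (T1) is a cumulant form of the LiNGAM principle [17]. Fourth cumulants have been used to detect changing variances in source separation [9]. The exchange of sums in Lemma A.1 is the one behind Little's law [11].

## 6 Conclusion

Arbitrary delays introduce more unknowns than there are observations, yet in linear acyclic systems their cost for causal discovery is only polynomial. The reason is that delays move effects without changing their total size. Slowly varying strengths nearly preserve this property, whereas unrestricted strengths can hide an edge completely. The optimal exponent and the extension to nonlinear mechanisms remain open.

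## A Appendix

In A.1–A.4, the symbols $\lesssim$ and $O(\cdot)$ hide a factor $(\kappa\tau)^c$ with $c$ absolute. This factor does not depend on $N$, $T$, $H$, or the delays. We assume $T\ge H$.

### A.1 Conservation and the Lead Identity

Unrolling (1) gives $X_t=\sum_{s\le t}\Psi(t,s)\xi_s$. The entry $\Psi(t,s)_{jn}$ is $\sigma_n$ times a sum over walks from $n$ to $j$, with self-loops allowed. Each walk contributes the product of its strengths times the probability of arriving at $t$ when leaving at $s$ and following its delay distributions. These probabilities sum to one over $t$, so
$$\sum_t\Psi(t,s)=F\qquad\text{for every }s.\tag{3}$$

Let $G=\sum_r|A|^r$ and $x=1/(2\kappa)$. Since $0\le G-I\le G$ entrywise, the matrix $\sum_r(1+x)^r|A|^r=\sum_qx^q(G-I)^qG$ has norm at most $2\kappa$. A walk with $r$ steps takes time at most $r\tau$. Hence, with $\mu=3\kappa\tau$,
$$\|\Psi(t,s)\|\le2\kappa^2e^{-(t-s)/\mu},\qquad\|\Gamma(t,t')\|\lesssim e^{-|t-t'|/\mu}.\tag{4}$$

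For an array with such decay, possibly multiplied by $t-t'$, we may *exchange* the index that is averaged over $1,\dots,T$ with the index that is summed over $\mathbb Z$. Only boundary terms change, at a cost of $O(1/T)$. Together with (3), this gives
$$M_t=\sum_s\Psi(t,s)F^\top,\qquad\langle M_t\rangle=\Omega+O(1/T),\qquad\Lambda+\Lambda^\top=O(1/T).\tag{5}$$

Let $L=F^{-1}=\operatorname{diag}(\sigma)^{-1}(I-A)$, with rows $\ell_k^\top$, and put $u_k=L_{kk}\ell_k$. By (A1), $\||A|\|\le\kappa$ and $1-|a_k|\ge1/\kappa$. With (A2) and (A3), every nonzero entry of $L$ has magnitude at least $\kappa^{-2}$. Each row and column has at most $1+\kappa^4$ such entries, and $\ell_1$ norm at most $\kappa(2+\kappa^3)\le\sqrt\rho$.

By acyclicity, $\Psi(t,s)_{kk}=\sigma_ka_k^{t-s}$, which sums over $s\le t$ to $1/L_{kk}$. Since $F^\top u_k=L_{kk}e_k$, we obtain
$$(M_tu_k)_i=(\Omega u_k)_i=\mathbb 1[i=k]\qquad\text{unless $i$ is a descendant of $k$}.\tag{6}$$

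**Lemma A.1** (Lead identity)**.** *Let $j\in\mathrm{Pa}(k)$, and let $v$ vanish on the descendants of $k$, with $\|v\|_1\le\rho$. If $\langle((M_tv)_i-\mathbb 1[i=j])^2\rangle\le\eta^2$ for all $i\in\mathrm{Pa}(k)$, then*
$$u_k^\top\Lambda v=-(u_k)_j\,\lambda_{kj}+O(\eta+1/T).$$

*Proof.* Take the covariance of the equation for $X^k_t$ with $v^\top X_{t'}$, multiply by $t-t'$, and sum over $t$. We have $\sum_t(t-t')p_{ki}(t\mid s)=s-t'+g_{ki}(s)$. Also, $\operatorname{Cov}(\xi^k_t,v^\top X_{t'})=v_k\sigma_ka_k^{t'-t}$ for $t\le t'$, and it is zero otherwise. Therefore
$$\sigma_k\ell_k^\top\sum_t(t-t')\Gamma(t,t')v=\sum_iA_{ki}\sum_sg_{ki}(s)\,(\Gamma(s,t')v)_i-\frac{a_k\sigma_k^2v_k}{(1-a_k)^2}.$$
Average over $t'$ and exchange indices on both sides. Up to $O(1/T)$, the term $i=k$ becomes $a_k(\Omega v)_k$. From $\ell_k^\top\Omega v=(F^\top v)_k=\sigma_kv_k/(1-a_k)$, we get
$$a_k(\Omega v)_k=\frac{a_k}{1-a_k}\sum_{i\in\mathrm{Pa}(k)}A_{ki}(\Omega v)_i+\frac{a_k\sigma_k^2v_k}{(1-a_k)^2}.$$
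The terms in $v_k$ cancel, and (5) yields
$$\ell_k^\top\Lambda v=-\sum_{i\in\mathrm{Pa}(k)}L_{ki}\Big\langle\Big(g_{ki}(t)+\frac{a_k}{1-a_k}\Big)(M_tv)_i\Big\rangle+O(1/T).$$
Multiply by $L_{kk}$ and apply the Cauchy–Schwarz inequality. □

### A.2 The Steadiness Certificate

By (3), the window sum decomposes as
$$Z_t=\sum_s\big(\phi(s-t)F+R(t,s)\big)\xi_s,\qquad\sum_s\|R(t,s)\|^2\lesssim1/H,\tag{7}$$
where $R(t,s)=\sum_{h\ge0}(\phi(s+h-t)-\phi(s-t))\Psi(s+h,s)$. The bound follows from (4), Minkowski's inequality, and $\|\phi(\cdot+h)-\phi\|_2\le h\sqrt{2/H}$.

Write $\alpha=F^\top v$ and $\nu(v)=\sum_n|\gamma_n|\alpha_n^4$.

**Lemma A.2** (Defect)**.** *Let $V$ be ancestral and $S\subseteq V$.*

*(a) Every $\tilde{\mathbb E}\in\mathcal P_V$ satisfies $H^2\tilde{\mathbb E}\nu\lesssim\mathcal D_S(\tilde{\mathbb E})$ and*
$$\big\langle((M_t-\Omega)\bar v)_i^2\big\rangle\lesssim\mathcal D_S(\tilde{\mathbb E})+1/H\qquad\text{for all }i\in S.$$

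*(b) If $k\in V$ has no descendant in $S$, then $\mathcal D_S(u_k)\lesssim H^2|\gamma_k|+1/H$.*

*Proof.* Fix $i$ and put
$$z_t=\operatorname{Var}(v^\top Z_t),\qquad x_t=\operatorname{Var}(X^i_t),\qquad m_t=\operatorname{Cov}(X^i_t,v^\top Z_t).$$
By (4), $m_t=(M_tv)_i+O(\|v\|/H)$. The variance of $Y^\pm_t$ is $z_t+x_t/H\pm2H^{-1/2}m_t$. As $\mathbb EY^4=3(\mathbb EY^2)^2+\operatorname{cum}_4(Y)$ for centered $Y$, we have the polynomial identity
$$\Phi_i=\operatorname{var}(m)+\frac H4\operatorname{var}(z+x/H)+\frac H{24}\sum_\pm\langle\operatorname{cum}_4(Y^\pm_t)\rangle.$$

By (7), the coefficient of $\xi^n_s$ in $Y^\pm_t$ is $\phi(s-t)\alpha_n+q_{sn}$, where $q_{sn}$ is affine in $v$. Moreover, $Q=\sum_{s,n}q_{sn}^2$ is bounded pointwise by $Q'=(\kappa\tau)^c(1+\|v\|^2)/H$. We use three sums of squares:

- $8p^4+8q^4-(p+q)^4=(p-q)^4+6(p^2-q^2)^2$ for affine $p,q$;
- $Q^2-\sum_{s,n}q_{sn}^4$;
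- $Q'^2-Q^2$, which is a product of two nonnegative quadratics.

They give
$$|\tilde{\mathbb E}\operatorname{cum}_4(Y^\pm_t)|\le\sum_{s,n}|\gamma_n|\,\tilde{\mathbb E}\big(\phi(s-t)\alpha_n+q_{sn}\big)^4\lesssim H\,\tilde{\mathbb E}\nu+H^{-2}.$$
Consequently,
$$\tilde{\mathbb E}\Phi_i=\tilde{\mathbb E}\operatorname{var}(m)+\frac H4\tilde{\mathbb E}\operatorname{var}(z+x/H)+O\big(H^2\tilde{\mathbb E}\nu+1/H\big).\tag{8}$$

*(a)* Since $V$ is ancestral, $\alpha_n=0$ for $n\notin V$. For $n\in V$, the vector $\ell_n$ is supported in $V$ and $\mathcal C(v,v,\ell_n,\ell_n)=\gamma_n\alpha_n^2$. Thus
$$|\gamma_n|\,\tilde{\mathbb E}\alpha_n^4\le\|\ell_n\|_1^2\sum_{i,i'\in V}|F_{in}F_{i'n}|\max_{l,l'\in V}\big|\tilde{\mathbb E}[v_iv_{i'}\mathcal C(v,v,e_l,e_{l'})]\big|.$$
Summing over $n$ and using $\sum_n|F_{in}F_{i'n}|\le\|F\|^2$ gives $\tilde{\mathbb E}\nu\lesssim\mathcal N(\tilde{\mathbb E})$, the first claim.

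The second term on the right of (8) is nonnegative, because $\operatorname{var}(z+x/H)$ is a sum of squares. Hence $\tilde{\mathbb E}\operatorname{var}(m)\lesssim\mathcal D_S(\tilde{\mathbb E})+1/H$. Now $\operatorname{var}(m)$ is a sum of squares of linear forms $q$, and $q(\bar v)^2\le\tilde{\mathbb E}q^2$. The same bound therefore holds for $\operatorname{var}(m)$ at $\bar v$, and (5) gives the second claim.

*(b)* For $v=u_k$ we have $\alpha=L_{kk}e_k$, so $\nu$ and $\mathcal N$ are $O(|\gamma_k|)$. By (6), $\operatorname{var}(m)\lesssim H^{-2}$ for $i\in S$.

The vector $u_k$ is supported on $k$ and its parents. Thus $\xi^k$ enters $u_k^\top Z_t$ only through the fixed autoregression of $X^k$, and contributes a constant to $z_t$. All other noises enter only through $R(t,s)$ and contribute $O(1/H)$. Since $x_t\lesssim1$, we get $\operatorname{var}(z+x/H)\lesssim H^{-2}$. Substituting in (8) completes the proof. □

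### A.3 Estimation

**Lemma A.3** (Estimation)**.** *For an absolute $c_1$, if $T\ge(\kappa\tau H)^{c_1}\log(N/\delta)$, then all entries of $\Omega,\Lambda,\mathcal C$ and all coefficients of the $\Phi_i$ can be estimated to within $H^{-5}$, in polynomial time and with probability at least $1-\delta$.*

*Proof.* **Reduction to moments.** Let $\bar Z_t$ be the window sum with a tent $\bar\phi$ of width $\bar H\ge H$. By (7) and Cauchy–Schwarz, uniformly in $t$ and entrywise,
$$\operatorname{Cov}(\bar Z_t)=\|\bar\phi\|_2^2\,\Omega+O(1),\qquad\operatorname{cum}_4(\bar Z_t)=\|\bar\phi\|_4^4\,\mathcal C+O(1).$$
The fourth cumulant formed from time-averaged moments differs from $\langle\operatorname{cum}_4(\bar Z_t)\rangle$ by three covariances over time between entries of $\operatorname{Cov}(\bar Z_t)$. These are $O(1)$. Both normalizing factors have order $\bar H$, so time-averaged moments give $\Omega$ and $\mathcal C$ with error $O(1/\bar H)$. By (4), truncating $\Lambda$ at lag $\bar H$ has the same error. We take $\bar H$ to be a large power of $\kappa\tau H$.

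Let $P$ denote bounds that are fixed powers of $\kappa\tau\bar H$. It remains to estimate, to accuracy $1/P$, at most $PN^4$ averages $\langle\mathbb E\,U^1_t\cdots U^r_t\rangle$ with $r\le4$. Each $U_t^q$ is a coordinate of $Z_t$, of $\bar Z_t$, or of $X_{t-h}$ with $|h|\le\bar H$.

**Bias.** Clip each factor to $[-b,b]$, where $b\ge1$. Let $f$ be the average of the clipped products over those $t$ whose windows lie in the sample. Rosenthal's inequality gives $\mathbb E|U^q_t|^5\le P$, so the bias of $f$ is at most $P/b+P/T$.

**Concentration.** By (4), the coefficient vector of $\xi_s$ in $U^q_t$ has norm at most $Pe^{-2|t-s|/\bar\mu}$, where $\bar\mu=2(\mu+\bar H)$. For $1\le s\le T$, replace $\xi_s$ by an independent copy. For $s=0$, replace all noise up to time zero. The resulting changes satisfy $\mathbb EW_s\le P$, where
$$W_s=\sum_{t=1}^T\sum_qe^{|t-s|/\bar\mu}|\Delta U^q_t|.$$
Since at least $T/2$ products are averaged,
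$$|\Delta f|\le\frac{4b^4}T\sum_t\min\{1,W_se^{-|t-s|/\bar\mu}\}\le\chi\log(e+W_s),\qquad\chi=Pb^4/T.$$

Let $d_0,\dots,d_T$ be the Doob martingale differences of $f$, with filtration $\mathcal F_s$. As $W_s$ is independent of $\mathcal F_{s-1}$, Jensen's inequality gives $\mathbb E[e^{|d_s|/\chi}\mid\mathcal F_{s-1}]\le P$. For $|\theta|\le1$ we have $e^{\theta y}\le1+\theta y+\theta^2e^{|y|}$, and hence $\mathbb E[e^{\theta d_s/\chi}\mid\mathcal F_{s-1}]\le e^{P\theta^2}$. Chernoff's bound yields
$$\Pr(|f-\mathbb Ef|>y)\le2\exp\big(-Ty^2/(Pb^8)\big)\qquad(0<y\le1).$$
Choose $b$ and $1/y$ to be large powers of $\kappa\tau\bar H$, and take a union bound. □

### A.4 Graph Recovery

*Proof of Theorem 3.1.* We work on the event of Lemma A.3, with $C_0$ large enough that each comparison below between different powers of $H$ overrides the hidden factors. Removing a sink preserves ancestrality. It therefore suffices to show that, for ancestral $V$, exactly the sinks are accepted, and that their outputs are correct.

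**Regression.** For ancestral $V$ we have $(\Omega_{VV})^{-1}=L_{VV}^\top L_{VV}$. Its $j$th column is
$$w=\sum_{l\in V}L_{lj}\,\ell_l,\tag{9}$$
which has $\|w\|_1\le\rho$ and at most $(1+\kappa^4)^2$ nonzero entries.

This vector is feasible in the program for $\hat w$, so $\|\hat w\|_1\le\|w\|_1$ and $\|\Omega_{VV}(\hat w-w)\|_\infty\le2\rho H^{-5}$. Thus $\|\hat w-w\|_\infty\le2\rho^2H^{-5}$. By minimality, the $\ell_1$ error off the support of $w$ is at most the error on it, so $\|\hat w-w\|_1\lesssim H^{-5}$.

It follows that $S\subseteq\operatorname{supp}(w)$, with the correct signs, and that $S$ contains every $i\ne j$ with $|w_i|\ge\kappa^{-4}$. Entrywise, $\hat J=J+O(H^{-5})$, where $J=\mathcal C(w,w,\cdot,\cdot)$. The coefficients of $\Phi_i$ are $O(H^3)$, so removing all hats in (T2) and (2) changes their values by $O(H^{-2})$. We argue with these population values from now on.

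**Sinks are accepted.** If $j$ is a sink of $V$, then $w=u_j$. Hence $S=\mathrm{Pa}(j)$ and $-w_i/w_j=A_{ji}/(1-a_j)$, so the outputs are correct. On $V\times V$ we have $J=\gamma_je_je_j^\top$. If $|\gamma_j|\ge H^{-3}$, then (T1) holds. Otherwise Lemma A.2(b) gives $\mathcal D_V(w)\lesssim1/H$, and (T2) holds.

For (T3), suppose that some $k\in S$ and $\tilde{\mathbb E}$ have objective at most $3H^{-1/2}$ in (2). By Lemma A.2(a),
$$\big\langle((M_t\bar v)_i-\mathbb 1[i=k])^2\big\rangle\lesssim H^{-1/2}\qquad\text{for all }i\in\mathrm{Pa}(j).$$
The vector $\bar v$ is supported in $V$, which contains no descendant of $j$. Lemma A.1 for the edge $k\to j$ gives
$$-\operatorname{sign}(w_k)\,w^\top\Lambda\bar v=|w_k|\lambda_{jk}+O(H^{-1/4})\ge\kappa^{-5}-O(H^{-1/4})>3H^{-1/2}.$$
This is a contradiction, so (T3) holds.

**Other variables are rejected.** Let $k$ be the last child of $j$ in $V$ in a topological order. Since $F^\top\ell_j=e_j$ and $F^\top\ell_k=e_k$, we have $\ell_j^\top J\ell_k=0$. If (T1) held, this would give $|L_{jj}L_{kj}|H^{-3}/2\lesssim H^{-4}$, contrary to $|L_{jj}L_{kj}|\ge\kappa^{-4}$. So (T1) fails.

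Suppose that (T2) holds. We show that evaluation at $u_k$ violates (T3). By (9) and the choice of $k$, the vector $w$ vanishes on the descendants of $k$, and $w_k=L_{kj}L_{kk}=(u_k)_j$. Thus $k\in S$, and $S$ contains no descendant of $k$. We bound the three terms of (2) in turn.

1. By (9), $(F^\top w)_k=L_{kj}$. Lemma A.2(a) therefore gives $H^2|\gamma_k|L_{kj}^4\le H^2\nu(w)\lesssim H^{-3/4}$. By Lemma A.2(b), $\mathcal D_S(u_k)\lesssim H^{-3/4}$.
2. The second term is zero by (6).
3. Lemma A.2(a) gives $\langle((M_tw)_i-\mathbb 1[i=j])^2\rangle\lesssim H^{-3/4}$ for all $i\in V$. Lemma A.1 for the edge $j\to k$, with the antisymmetry in (5), gives $w^\top\Lambda u_k=w_k\lambda_{kj}+O(H^{-3/8})$. The third term is therefore negative.

The value of (2) is thus $O(H^{-3/4})$, and (T3) fails. The running time was bounded in Section 4.5. □

*Proof of Corollary 3.2.* For a large absolute $C_1$, cut the trajectory into $n$ windows of length $T_0=\lceil(\kappa\tau)^{C_1}\log(4N/\delta)\rceil$. Call a window *good* if its strength variation is at most $\eta=(\kappa\tau)^{-C_1}$. At most $B/\eta\le n/4$ windows are not good, provided $C'$ is large enough.

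In a good window starting at $t_0$, compare $X$ with the process $X'$ that has the same delays and noise but strengths frozen at $A(t_0)$. This model is regular on the window. Put $\bar A=\sup_s|A(s)|$. Along a walk with $r$ steps inside the window, the product of strengths changes by at most $r\kappa\eta$ times the corresponding product for $\bar A$. Both processes satisfy (4), and its derivation gives
$$\|X^j_t-X'^j_t\|_{L^2}\lesssim\eta+e^{-(t-t_0)/\mu}.$$

The clipped statistics of Lemma A.3 thus have an additional bias of at most $Pb^3(\eta+1/T_0)$, which is negligible for large $C_1$. Their concentration used only (4) and the noise assumptions. Each good window therefore returns the true graph with probability at least $1-\delta/4$. By Markov's inequality, fewer than $n/4$ good windows fail with probability at least $1-\delta$. A majority vote then returns the true graph. □

### A.5 Lower Bounds

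*Proof of Theorem 3.3.* **(a)** Take all $a_j=0$, standard Gaussian noise, and a single edge of strength one whose effect is spread uniformly over lags $1,\dots,\tau$. Given the parent process, the mean vector of the child has expected squared norm $T/\tau$. Each of these $N(N-1)$ models therefore has Kullback–Leibler divergence at most $T/(2\tau)$ from the edgeless model. By Fano's inequality, the worst-case error probability is at least
$$1-\frac{T/(2\tau)+\log2}{\log(N(N-1))}.$$

**(b)** Let $X^0_t,\xi^1_t,\xi^2_t,\zeta_t$ be independent uniform signs. In both models, set $X^1_t=(2+\zeta_{t-1})X^0_{t-1}+\xi^1_t$. The third variable is, respectively,
$$X^2_t=X^1_{t-1}+(2-\zeta_{t-2})X^0_{t-2}+\xi^2_t\qquad\text{or}\qquad X^2_t=(4+\zeta_{t-2})X^0_{t-2}+\xi^2_t.$$
For each fixed $\zeta$, these models have different graphs and $B\le2T$.

The variables $\eta_t=\zeta_{t-1}X^0_{t-1}$ are independent signs, independent of $X^0$ and $\xi$. In both models $X^1_t=2X^0_{t-1}+\eta_t+\xi^1_t$. The quantity $X^2_t-4X^0_{t-2}-\xi^2_t$ equals $\xi^1_{t-1}$ in the first model and $\eta_{t-1}$ in the second. Swapping $\eta$ and $\xi^1$ shows that the two mixtures over $\zeta$ coincide. Every estimator thus errs with probability at least $1/2$ on some model.

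**A masking construction.** For (c) and (d), we take two Gaussian *core* models with periodic delays, finite impulse responses, and equal $\Omega$ and $\Lambda$, where averages are over a period. We add one common parent that makes their averaged autocovariances equal.

Let $\Sigma_r(z)=\sum_h\langle\Gamma(t,t-h)\rangle z^h$ be the spectrum of core $r\in\{1,2\}$. It has value $\Omega$ and derivative $\Lambda$ at $z=1$. Hence
$$\Sigma_1-\Sigma_2=(1-z)(1-z^{-1})\Delta,\qquad\Delta=\Delta_0+\sum_{h=1}^{h_0}\big(\Delta_hz^h+\Delta_h^\top z^{-h}\big).$$
Write $q^*(z)=q(1/z)^\top$. For a large constant $c_2$, the matrix $\Delta+c_2I$ is the sum of the products $(I+\Delta_hz^h)(I+\Delta_hz^h)^*$ and a constant positive semidefinite matrix. Place these factors and a square root of that matrix side by side, and multiply by $z(1-z)$ to obtain $q_2$. With $q_1=\sqrt{c_2}\,z(1-z)I$, we have
$$\Sigma_1+q_1q_1^*=\Sigma_2+q_2q_2^*.\tag{10}$$
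The coefficients $q_r[h]$ are supported on $h\ge1$ and sum to zero.

Add a source $X^0$ of independent uniform signs. Let $\zeta_s$ be i.i.d. symmetric vectors with identity covariance, independent of all noise. For a scalar $\beta$ and a finitely supported sequence $b[h]$, $h\ge1$, we want the core to respond to a unit impulse in $X^0_s$ by
$$y_s(t)=\beta\,b[t-s]+q_r[t-s]\,\zeta_s.$$
The input to variable $j$ that produces this response is
$$\iota^j_s(t)=y^j_s(t)-\sum_iA_{ji}\sum_{t'}p_{ji}(t\mid t')\,y^i_s(t').$$
Its sum over $t$ is the $j$th entry of $\beta(I-A)\sum_hb[h]$, which does not depend on $s$. If the input is nonnegative, it therefore defines an edge $0\to j$ with constant strength and varying distributed delay.

Let $n$ bound the lags at which the term in $\zeta_s$ contributes to the input. Below we choose $b$ so that, for both cores, its own input is nonnegative and is at least $1/2$ at lags $1,\dots,n$. Then $\iota_s\ge0$ whenever $\|\zeta_s\|\le c_3\beta$, for a constant $c_3>0$. The core variables become
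$$X_t=X^{\rm core}_t+\beta\sum_hb[h]X^0_{t-h}+\sum_hq_r[h]\,\zeta_{t-h}X^0_{t-h}.\tag{11}$$
By symmetry, the sequence $(\zeta_sX^0_s)$ has the law of $\zeta$ and is independent of $X^0$.

**(c)** The first core has unit delays, unit noise variances, and
$$A=\frac13\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$
It contains a feedback loop. As $A^2=0$, we have $X_t=\xi_t+A\xi_{t-1}$, and so
$$\Omega=\frac19\begin{pmatrix}17&2\\2&5\end{pmatrix},\qquad\Lambda_{21}=\frac23.$$
The second core has $a_1=a_2=0$, noise variances $17/9$ and $9/17$, and a single edge $1\to2$ of strength $2/17$ and delay three. It has the same $\Omega$ and $\Lambda$.

Let the coordinates of $b$ be the indicators of $\{1,\dots,n\}$ and $\{1,\dots,n+3\}$. Its input is at least $b$ in the first core and at least $15b/17$ in the second. Take $\zeta_s$ standard Gaussian. Both cores are stationary and Gaussian, so (10) and (11) show that $(X^0,X)$ has the same law in the two cases.

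Choose $\beta$ to be a small constant multiple of $\kappa$. The observations depend on at most $T+n$ of the $\zeta_s$, and we set the others to zero. Each construction satisfies (A1)–(A3), except on an event of probability $\epsilon\le(T+n)e^{-c_4\kappa^2}$. An estimator that recovers the class would output each of the two graphs with probability at least $\frac23(1-\epsilon)$ under the same law. This forces $\epsilon\ge1/4$, and hence $T\ge e^{c\kappa^2}$.

**(d)** The first core has three variables with $a_j=0$, noise variances $1,\frac89,\frac23$, and the following edges.

| Edge | Strength | Delay of an effect emitted at $s$ | Mean delay |
|---|---|---|---|
| $1\to2$ | $-1/3$ | until the first multiple of 13 that is at least $s+2$ | 8 |
| $1\to3$ | $-1/2$ | 2 | 2 |
| $2\to3$ | $-1/2$ | 14 if 13 divides $s$, and 1 otherwise | 2 |

The columns of $F$ are $(1,-\frac13,-\frac13)$, $\sigma_2(0,1,-\frac12)$, and $\sigma_3e_3$. Thus $\Omega$ has unit diagonal and off-diagonal entries $-1/3$.

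Let $F_1$ be the period average of $\sum_t(t-s)\Psi(t,s)$. Every effect passing through $1\to2$ meets the delay 14 on $2\to3$. The columns of $F_1$ are therefore $(0,-\frac83,\frac83)$, $-\sigma_2e_3$, and zero. From $\Lambda=F_1F^\top-FF_1^\top$ we find
$$\Lambda_{21}=\Lambda_{32}=\Lambda_{13}=-8/3.$$
Relabeling the variables cyclically gives a second core with a different graph and the same $\Omega$ and $\Lambda$.

All strengths are negative, so we may take each coordinate of $b$ to be the indicator of $\{1,\dots,n\}$. Let $\zeta_s$ be vectors of independent signs and $\beta$ a large constant. Every realization is then regular. By the strong law for finitely dependent sequences, the time-averaged autocovariances converge, for almost every $\zeta$, to their means over $\zeta$. These agree for the two models by (10) and (11). □

*Proof of Proposition 3.4.* Let $\zeta_r$ be independent fair bits, and define the order-preserving delay $g(2r)=\zeta_r$, $g(2r+1)=0$. With standard Gaussian noise and a small $a>0$, put $U_t=\sum_{s:\,s+g(s)=t}X^0_s$ and
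$$X^0_t=aX^0_{t-1}+\xi^0_t,\qquad X^1_t=aX^1_{t-1}+U_t+a\xi^1_t,\qquad X^2_t=aX^2_{t-1}+U_{t-1}+\xi^2_t.$$
The true graph is $1\leftarrow0\to2$.

Let $\pi$ be the density of $X^2_{1:T}$ given $X^0$ and $X^2_0$, with $\zeta$ averaged out. It factorizes over pairs of innovations. By the ergodic theorem,
$$-T^{-1}\log\pi\to\tfrac12\log(2\pi e)+I_a/2\quad\text{almost surely},$$
where $I_a$ is the mutual information between $\zeta_0$ and $(U_0+\xi^2_1,U_1+\xi^2_2)$ given $X^0$. As $a\to0$, we have $I_a\to I_0>0$.

Any code $q$ for $X^2$ given $X^0$ satisfies $\mathbb E[q/\pi]\le1$. Markov's inequality and Borel–Cantelli give $-\log q\ge-\log\pi-2\log T$ for all large $T$, almost surely. This is the no-hypercompression argument [8].

In contrast, predicting $X^2_t$ by $aX^2_{t-1}+X^1_{t-1}$ leaves the residual $\xi^2_t-a\xi^1_{t-1}-aX^1_{t-2}$. Coding $X^2$ given $X^1$ thus costs asymptotically at most $\frac12\log(2\pi e)+O(a^2)$ per step. For small $a$, the graph $0\to1\to2$ therefore has a smaller score than the true graph for all large $T$. By Fubini's theorem, this holds for almost every fixed $\zeta$. □

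### A.6 Limitations

**Causal model.** We assume causal sufficiency and linear mechanisms without intercepts. The nonlinear and affine mechanisms allowed in [4] are not covered, nor are delays that react to the realized noise. We recover the summary graph and cumulative effects, not individual arrival times.

**Bounds.** The exponent $C$ is large and not optimized, and we make no claim about practical performance. The constructions for Theorem 3.3(a), (c), and (d) use distributed delays, so they need not extend to order-preserving point delays.
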